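# Minimum Transmission Power for Networked Control among Many Independently Moving Vehicles: An Additive Formula and a Recurrence Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable linear plant is observed over a Rayleigh fading link shadowed by $N$ vehicles. The vehicles follow independent finite ergodic Markov chains, and their bounded attenuations add in decibels. This paper studies the critical peak power $p^*$ above which some controller stabilizes a given moment of the state. It shows that $\log p^*$ equals an explicit quantity $\Phi$, built from single-vehicle eigenvalues, up to an error $O(\sqrt{\Phi\log\Phi})$. The error bound is uniform over fleets and floor plans, and its order is optimal.

For identical vehicles and a fixed shadow zone, $p^*$ stays bounded as the fleet grows exactly when the expected number of returns of one vehicle to the zone within $N$ steps stays bounded. For drift-free random walks at fixed density on a planar torus, $p^*$ grows as an explicit power of $N$. At fixed power, the largest stabilizable growth rate is asymptotic to an explicit multiple of $\log\log N/\log N$. Any drift keeps $p^*$ bounded without changing the stationary dropout probability.

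Finally, suppose each vehicle uses only its own position and an alarm raised by consecutive losses. Within this class, single-vehicle linear programs give a co-design that minimizes log-power to first order, at an average cost arbitrarily close to the unconstrained minimum.

**Note to Practitioners.** Two warehouses can show the same average packet loss and need very different radios. The hazard is a crowd of vehicles that keep returning to the link and take turns blocking it. On a large floor with undirected traffic, such crowds are too persistent for any fixed power budget to stabilize the moments of an unstable plant. A steady circulation of traffic removes this effect in the models studied here. The main formula assumes that vehicles move independently, and it is accurate when the required power margin is large.

## I. Introduction

### A. Background and Motivation

Moving machinery shadows industrial radio links, so packet losses depend on where the machinery is [4]. Hu and Tamba [1] model a forklift as a Markov decision process (MDP) and design its route together with the transmission power of a control loop. They aim to make this co-design efficient enough for systems such as warehouses with mobile robots.

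Fleets raise two questions. The first is computational, since the joint state space grows exponentially with the number of vehicles. The second is physical: if the floor is enlarged at constant vehicle density, does the same radio still suffice? The channel statistics in a single slot barely change, so a criterion based on average loss says yes. This paper shows that the answer depends on whether the traffic is recurrent.

### B. Relevant Work and Contributions

The co-design methods in [1]–[3] start from sufficient stability conditions. The multi-agent extensions [6], [7] work on the joint state space of the agents. For one finite Markov channel, Liu et al. [5] give an exact spectral test for remote estimation. Proposition V.1 below is the control version of that test and is not claimed as new. For a fleet, its matrix has exponential size.

Several ideas come from other fields. Summing single-source log-eigenvalues is the method of effective bandwidths [8], [9]. The converse uses the Donsker–Varadhan inequality [10]. The slow decay of occupation-time deviations in recurrent particle systems was found by Cox and Griffeath [11] and Arratia [12], and Green function thresholds appear in [13]. The closest result on long blockages is that of Peres, Sousi and Stauffer [14] for Poisson Brownian motions. In the plane, their bounds agree only up to logarithmic factors in the exponent. Mobility and the stability of wireless queues are studied in [15].

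Under the assumptions of Section IV, the contributions are as follows.

- Theorem V.2 determines the minimum log-power over all controllers and power policies to first order, with a uniform error of optimal order.
- Theorem V.3 characterizes when bounded power suffices for growing fleets of identical vehicles.
- Theorems V.4 and V.5 give exact leading constants on lattice floors.
- Theorem VI.1 reduces a decentralized co-design problem to single-vehicle linear programs.

Sections II–IV set out the model. Sections V and VI treat safety and co-design. Section VII gives an example in which co-design beats separate design by an unbounded factor. The example also refutes the stationary-average condition of [1, Theorem V.2]. Longer proofs are in the Appendix.

**Notations.** The spectral radius is $\rho(\cdot)$, and logarithms are natural. We write $a\sim a'$ if $a/a'\to1$. The positive constants $c,C$ may change from line to line.

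## II. Heterogeneous System Framework

### A. Markov Decision Processes

Vehicle $i\in\{1,\dots,N\}$ has a finite state set $S_i$, finitely many actions, transition probabilities $P_i(s'|s,a)$ and costs $c_i(s,a)$. A stationary policy depending on its own state produces a transition matrix $P_i$.

In state $s$, vehicle $i$ divides the received power by $e^{\beta_i(s)}$. The total shadow in slot $k$ is
$$Y_k=\sum_{i=1}^N\beta_i(s^i_k).$$

### B. Networked Control System

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,$$
where $w$ is bounded. The sensor sees $x_k$ and sends one packet per slot. It selects the power $p_k$ causally from a finite set of positive levels whose largest element is the *peak power* $p$.

We use the Rayleigh outage model of [1] with normalized power. Given the past, the current positions and $p_k$, the packet is lost ($\gamma_k=0$) with probability
$$\theta(Y_k,p_k)=1-\exp(-e^{Y_k}/p_k).\tag{1}$$
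Otherwise it is delivered ($\gamma_k=1$). Packet contents are unrestricted. The controller is any causal, possibly randomized, function of the delivered packets, the loss indicators and the vehicle positions.

## III. Stochastic Safety and Efficiency

Fix a moment order $q\ge1$.

**Definition III.1 (Stochastic Safety).** A design is *safe* if there are $C<\infty$ and $\eta\in(0,1)$ such that
$$\mathbb E|x_k|^q\le C\big(\eta^k|x_0|^q+\sup_j|w_j|^q\big)$$
for all $k$, all $x_0$ and all bounded sequences $w$. For fixed vehicle policies, $p^*$ is the infimum of the peak powers at which some sensor and controller are safe.

When $w=0$, safety gives convergence in expectation and, by the Borel–Cantelli lemma, almost surely.

**Definition III.2 (Stochastic Efficiency).** Given power costs $c_p$, the cost of a design is
$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\Big[\sum_ic_i(s_k^i,a_k^i)+c_p(p_k)\Big].$$
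Its minimum over all policies, safe or not, is $J_0$.

## IV. Standing Assumptions

**Assumption IV.1.** The pair $(A,B)$ is stabilizable, and $h:=q\log\rho(A)>0$.

**Assumption IV.2.** Given their states and actions, the vehicles move independently of one another and of the channel noise. Any randomization of actions is private. Every stationary policy makes $P_i$ irreducible and aperiodic, and $0\le\beta_i\le b$.

Some results concern the following special case.

**Definition IV.3 (Lattice Fleet).** Each vehicle performs a random walk on $(\mathbb Z/L\mathbb Z)^d$. The step law is fixed, with mean $v$, covariance $\Sigma$, and a finite support containing $0$ and all nearest neighbors. The common shadow map $\beta$ is fixed and has finite nonempty support $Z$. We let $L\to\infty$ with $N/L^d$ tending to a positive constant. Put
$$\beta_Z=\sum_{z\in Z}\beta(z),\qquad \kappa=(2\pi)^{-d/2}(\det\Sigma)^{-1/2}.$$

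Let $f_k$ be the $k$-step law of this walk on $\mathbb Z^d$. We use the standard bound $\max_sf_k(s)\le Ck^{-d/2}$. For $v=0$ we also use the local central limit theorem [16, Ch. 2]:
$$\sup_s\big|f_k(s)-\kappa k^{-d/2}e^{-s^\top\Sigma^{-1}s/(2k)}\big|\le Ck^{-(d+1)/2}.\tag{2}$$

## V. Stochastic Safety

In this section the vehicle policies are fixed and stationary. Let $\mathbf P=P_1\otimes\dots\otimes P_N$, and define
$$r(p)=\rho\big(\mathbf P\,\mathrm{diag}\,\theta(Y,p)\big).$$
This function is continuous and decreases strictly from $1$ to $0$.

**Proposition V.1.** A safe design exists if and only if $r(p)<e^{-h}$. Hence $r(p^*)=e^{-h}$. The same holds for any irreducible finite joint chain $\mathbf P$.

*Proof.* The matrix defining $r$ has a positive Perron vector. Therefore, from every starting configuration, the probability of $k$ consecutive losses at peak power lies between $cr^k$ and $Cr^k$.

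For sufficiency, send $x_k$ at peak power. Let $\hat x_k=x_k$ after a delivery and $\hat x_k=A\hat x_{k-1}+Bu_{k-1}$ otherwise, with $\hat x_0=\gamma_0x_0$. The error $e_k=x_k-\hat x_k$ obeys $e_k=(1-\gamma_k)(Ae_{k-1}+w_{k-1})$. Minkowski's inequality gives
$$(\mathbb E|e_k|^q)^{1/q}\le Cr^{k/q}\|A^k\||x_0|+C\sum_{j\ge1}r^{j/q}\|A^{j-1}\|\sup|w|.$$
The series converges because $r^{1/q}\rho(A)<1$. Take $u_k=K\hat x_k$ with $A+BK$ stable. Safety follows from $x_{k+1}=(A+BK)x_k-BKe_k+w_k$.

For necessity, generate losses by comparing independent uniform variables with (1). Let $E_k$ be the event that the first $k$ packets would be lost at peak power. On $E_k$ they are lost under every power policy. Run the system from $x_0$ and from $-x_0$ with $w=0$ and the same randomness. On $E_k$ the controls agree, so the two states at time $k$ differ by $2A^kx_0$. Safety then requires $cr^k\|A^k\|^q\le C\eta^k$, which gives $re^h<1$. ∎

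The first theorem replaces this joint eigenvalue by single-vehicle eigenvalues. Put
$$\Lambda_i(\alpha)=\log\rho\big(P_i\,\mathrm{diag}\,e^{\alpha\beta_i}\big),\qquad \Lambda=\sum_i\Lambda_i,\qquad
\Phi=\min_{0<\alpha\le1}\frac{h+\Lambda(\alpha)}{\alpha}.$$

**Theorem V.2.** Under Assumptions IV.1 and IV.2, for every $0<t<2/(2+b)$,
$$\Big(1-t-\frac{bt}2\Big)\Phi-\frac1t\log\Big(1+\frac1{ht^2}\Big)\le\log p^*\le\Phi.\tag{3}$$
In particular, $\log p^*=\Phi-O(\sqrt{\Phi\log\Phi})$ as $\Phi\to\infty$, with a constant depending only on $b$ and $h$.

This order is optimal. For $b=1$ and every $h>0$, there are fleets with $\Phi\to\infty$ and $\Phi-\log p^*\ge c\sqrt{\Phi\log\Phi}$.

*Proof.* See the Appendix. ∎

Neither reversibility nor a bound on mixing times is required. This allows the floor to grow together with the fleet.

Now let the vehicles be identical, with transition matrix $P$ and a shadow map $\beta$ with support $Z\ne\emptyset$. For $\tau>0$, define
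$$R_\tau=\sum_{k\ge0}e^{-\tau k/N}P^k,\qquad W(\tau)=\rho(R_\tau\,\mathrm{diag}\,\beta),\qquad
G=\max_{z\in Z}\sum_{k<N}P^k(z,z).$$

**Theorem V.3.** For identical vehicles,
$$cW(h)-C\le\log p^*\le C(1+W(h)),$$
where $c,C$ depend only on $b$ and $h$.

Consider any sequence of such fleets with $b,h$ fixed, $|Z|$ bounded, and $\beta\ge b_0$ on $Z$ for a fixed $b_0>0$. Then $p^*$ is bounded if and only if $G$ is bounded.

*Proof.* See the Appendix. ∎

Thus the fleet size sets the time horizon over which the returns of one vehicle matter. On lattice floors, the leading constants can be identified.

**Theorem V.4.** For a lattice fleet and a fixed plant:

1. If $d=1$ and $v=0$, then $\log p^*\sim\beta_Z\sqrt{2hN/\Sigma}$.
2. If $d=2$ and $v=0$, then $p^*=N^{h\kappa\beta_Z+o(1)}$.
3. If $v\ne0$ or $d\ge3$, then $p^*$ is bounded.

*Proof.* See the Appendix. ∎

In all three cases the stationary law of a vehicle is uniform. The limiting one-slot loss probability therefore depends only on the power, the density and the values of $\beta$.

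One can instead fix the radio and ask how unstable the plant may be. By Proposition V.1, the condition is $h<h^*(p):=-\log r(p)$. In this regime (3) does not determine the leading term, and a different argument is needed.

**Theorem V.5.** For a lattice fleet with $d=2$ and $v=0$, and every fixed $p>0$,
$$h^*(p)\sim\frac{2\pi\sqrt{\det\Sigma}}{|Z|}\cdot\frac{\log\log N}{\log N}.$$

*Proof.* See the Appendix. ∎

The leading term does not depend on the power, the vehicle density or the attenuation per vehicle.

Independent vehicles may share a cell. The next result shows that forbidding this does not remove the planar effect. It only caps the shadow at that of a fully occupied zone.

**Proposition V.6.** On the planar torus with fixed $\beta$, replace independent motion by symmetric exclusion. That is, each vehicle jumps to each empty neighboring cell at a fixed rate in continuous time, and positions are sampled at integer times. If $N/L^2$ tends to a limit in $(0,1)$, then
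$$p^*\to\frac{e^{\beta_Z}}{-\log(1-e^{-h})}.$$
This is the critical power when a vehicle is parked permanently in every cell of $Z$.

*Proof.* See the Appendix. ∎

The same eigenvalues give a sufficient condition for the nonlinear loops considered in [1].

**Proposition V.7.** Let Assumption IV.2 hold and let the power be constant. Suppose $z_{k+1}=F_{\gamma_k}(z_k)$, and let $V\ge0$ satisfy $V(F_j(z))\le\lambda_jV(z)$ with $0\le\lambda_1<1<\lambda_0$. If some $\alpha,\zeta>0$ satisfy
$$e^{\Lambda(\alpha)}\max\{\lambda_1+\lambda_0e^{-\zeta},\ \lambda_0(e^\zeta/p)^\alpha\}<1,$$
then $\mathbb EV(z_k)$ decays exponentially.

*Proof.* Let $\mu$ denote the maximum. By separating the cases $Y\le\log p-\zeta$ and $Y>\log p-\zeta$, we obtain
$$\lambda_1+(\lambda_0-\lambda_1)\theta(Y,p)\le\mu e^{\alpha Y}.$$
Conditioning on the vehicle paths now gives $\mathbb EV(z_k)\le C(\mu e^{\Lambda(\alpha)})^kV(z_0)$. ∎

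## VI. Co-design of Safety and Efficiency

A *two-mode routing* has an alarm that is on exactly when the last $n_0$ packets were lost. Each vehicle has one stationary policy for each alarm value, depending only on its own state. Stationary routings are a special case. Vehicles that react to each other, or use a shared clock, are outside this class.

Let $\Lambda_i^{\rm opt}(\alpha)$ be the minimum of $\Lambda_i(\alpha)$ over deterministic stationary policies, and put
$$\Phi_{\rm opt}=\min_{0<\alpha\le1}\frac{h+\sum_i\Lambda_i^{\rm opt}(\alpha)}\alpha.$$

**Theorem VI.1.** Under Assumptions IV.1 and IV.2:

1. If a design with two-mode routing is safe, then $\log p$ is at least the left side of (3) with $\Phi_{\rm opt}$ in place of $\Phi$.
2. If $\log p>\Phi_{\rm opt}$, then for every $\varepsilon>0$ some safe design with two-mode routing has $J\le J_0+\varepsilon$.
3. The inequality $\Lambda_i^{\rm opt}(\alpha)\ge\ell$ holds exactly when the following linear constraints on $\psi$ are feasible:
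$$\psi\ge0,\quad\sum_s\psi(s)=1,\quad
\sum_{s'}P_i(s'|s,a)e^{\alpha\beta_i(s')}\psi(s')\ge e^\ell\psi(s)\quad\text{for all }s,a.\tag{4}$$

*Proof.* For part 3 we use the policy improvement argument of Howard and Matheson [17]. The normalized Perron vector of a minimizing policy satisfies (4) with $\ell=\Lambda_i^{\rm opt}(\alpha)$. Otherwise, switching one action would strictly lower the spectral radius, by irreducibility. Conversely, (4) forces $\Lambda_i(\alpha)\ge\ell$ for every stationary policy, including randomized ones.

For part 1, a run of losses is governed by the alarm policies after its first $n_0$ slots. The proof of Proposition V.1 therefore applies with $r$ computed from those policies, and only its constants change. Their value of $\Phi$ is at least $\Phi_{\rm opt}$, so (3) gives the claim.

For part 2, use peak power and the policies attaining $\Phi_{\rm opt}$ during alarms. The same proof shows that this is safe for every $n_0$. At other times, use the cheapest power level and actions attaining each vehicle's average-cost optimality equation, which has a solution for every finite unichain MDP [18, Ch. 8].

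Summing these equations along the trajectory shows that $J-J_0$ is at most a constant times the long-run alarm frequency. This constant does not depend on $n_0$. The frequency is at most $\theta_{\max}^{n_0}$, where $\theta_{\max}<1$ is the largest possible value of (1). Taking $n_0$ large completes the proof. ∎

**Remark VI.2.** A minimizing $\alpha$ is at least $h/(h+Nb)$. Dividing $\alpha$ by a factor of at most $1+\varepsilon$ increases the objective by at most that factor. Thus $\Phi_{\rm opt}$ can be approximated using a geometric grid of $O(1+\varepsilon^{-1}\log(1+Nb/h))$ points and bisection on (4). The joint state space is never formed. The constant in Definition III.1 depends on $n_0$ and the fleet, and no uniform bound on it is claimed.

## VII. Example

Take a planar torus with $N=\lfloor0.05L^2\rfloor$ vehicles. Four cells have $\beta=\log4$, which is about 6 dB per vehicle. The plant is $x_{k+1}=1.2x_k+u_k$, and $q=2$. Each vehicle has two actions.

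| Action | Stay | East | West | North | South | Cost |
|---|---|---|---|---|---|---|
| Wander | 1/2 | 1/8 | 1/8 | 1/8 | 1/8 | 0 |
| Circulate | 1/2 | 3/16 | 1/16 | 1/8 | 1/8 | 1 |

If all vehicles always use one action, the stationary dropout probability is the same for both choices. It is at most $\mathbb Ee^Y/p\le e^{0.6}/p$.

A separate design selects the cheapest routing and then sizes the radio. For wandering, $\Sigma=I/4$ and $\kappa=2/\pi$, so Theorem V.4 gives
$$p^*=N^{1.287\ldots+o(1)}.$$
A co-design that circulates only during alarms needs a peak power bounded independently of $N$. Its extra average cost can be made arbitrarily small.

Now fix $p=200$ and let the vehicles wander. Fewer than 1% of packets are lost on average, for every $N$. With $u_k=-\gamma_kx_k$ and $V(x)=x^2$, the Lyapunov constants are $\lambda_0=1.44$ and $\lambda_1=0.04$. The condition in [1, Theorem V.2] asserts convergence in expectation whenever the stationary loss is below $0.96/1.4\approx69\%$.

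However, Theorem V.4 with $q=1$ gives $1.2\,r(200)>1$ for large $N$. Then $\mathbb E|x_k|\to\infty$ whenever $x_0\neq0$, so that condition is not sufficient. Its proof replaces the expectation of a product of correlated factors by the product of their expectations.

## VIII. Conclusion

For independent Markov vehicles, the peak power needed for moment stabilization is determined, to first order in decibels, by a sum of single-vehicle terms. For identical vehicles and a fixed shadow zone, recurrence decides whether that power stays bounded as the fleet grows. The corresponding optimum for fully coordinated fleets remains open.

## Appendix: Proofs

### A change of measure

For $\alpha\ge0$, let $\psi_i>0$ be the right Perron vector of $P_i\,\mathrm{diag}\,e^{\alpha\beta_i}$. Define the stochastic matrices
$$Q_i(s,s')=P_i(s,s')e^{\alpha\beta_i(s')-\Lambda_i(\alpha)}\psi_i(s')/\psi_i(s).$$
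Let $\mathbf Q=\bigotimes_iQ_i$. Its stationary law $\nu$ is a product measure. Put $m(\alpha)=\mathbb E_\nu\sum_i\beta_i(s^i)$. By stationarity, the $\psi_i$ terms cancel in the relative entropy rate, so
$$D(\alpha):=\sum_{s,s'}\nu(s)\mathbf Q(s,s')\log\frac{\mathbf Q(s,s')}{\mathbf P(s,s')}=\alpha m(\alpha)-\Lambda(\alpha)\ge0.$$
Both $m$ and $D$ are continuous, $D(0)=0$, and $\Lambda\ge0$.

If $\phi>0$ is the Perron vector associated with $r(p)$, then for every joint state $s$,
$$r(p)=\sum_{s'}\mathbf Q(s,s')\frac{\mathbf P(s,s')\,\theta(Y(s'),p)\,\phi(s')}{\mathbf Q(s,s')\,\phi(s)}.$$
Take logarithms, apply Jensen's inequality and average over $\nu$. This gives
$$-\log r(p)\le D(\alpha)+\mathbb E_\nu[-\log\theta(Y,p)].\tag{5}$$
The argument also works when $Q_i$, $m$ and $\Lambda$ are built from other nonnegative functions in place of the true shadow maps.

### Proof of Theorem V.2

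*Upper bound.* For $0<\alpha\le1$,
$$\theta(Y,p)\le\min(1,e^Y/p)\le p^{-\alpha}e^{\alpha Y}.$$
The matrix $\mathbf P\,\mathrm{diag}\,e^{\alpha Y}$ is a tensor product, so $r(p)\le p^{-\alpha}e^{\Lambda(\alpha)}$. Hence $\log p>\Phi$ implies $r(p)<e^{-h}$.

*Lower bound.* If $D(1)\ge(1-t)h$, choose $\alpha\in(0,1]$ with $D(\alpha)=(1-t)h$. Otherwise take $\alpha=1$. Write $m=m(\alpha)$ and $\Delta=h-D(\alpha)\ge th$.

In the first case, $\alpha m\ge(1-t)h$, so $\Phi\le m+th/\alpha\le m/(1-t)$. In the second case, $\Phi\le h+\Lambda(1)=m+\Delta$. Thus in both cases
$$m+\Delta\ge(1-t)\Phi.\tag{6}$$

The inequalities $1-e^{-x}\ge x/(1+x)$ and $(1+x)^t\le1+x^t$ give
$$-\log\theta(Y,e^y)\le t^{-1}\log(1+e^{t(y-Y)}).\tag{7}$$
The vehicles are independent under $\nu$, and $e^{-t\beta_i}\le1-t(1-bt/2)\beta_i$. Therefore
$$\mathbb E_\nu e^{-tY}\le e^{-t(1-bt/2)m}.$$
Choose
$$y=(1-bt/2)m+\Delta-t^{-1}\log\big(1+1/(t\Delta)\big).$$
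Then
$$\mathbb E_\nu e^{t(y-Y)}\le e^{t\Delta}\frac{t\Delta}{1+t\Delta}\le e^{t\Delta}-1.$$
Jensen's inequality applied to (7) now gives $\mathbb E_\nu[-\log\theta]\le\Delta$. By (5), $r(e^y)\ge e^{-h}$, so $\log p^*\ge y$. Together with (6) and $\Delta\ge th$, this proves (3). Taking $t=\sqrt{(\log\Phi)/\Phi}$ gives the error estimate.

*Optimality of the error.* Take $\ell$ large and $N=\lceil h\ell\rceil$. Each vehicle has one far state with shadow $0$, and two near states with shadows $0$ and $1$. A near vehicle stays near with probability $e^{-1/\ell}$. A far vehicle becomes near with probability $\varepsilon$. In each slot, a near vehicle selects its state by a fair coin.

Restricting to the near states gives $\Lambda_i(\alpha)\ge(\alpha/2-1/\ell)^+$. It follows that
$$h\ell/2\le\Phi\le h+N.$$
At $\varepsilon=0$, the joint matrix is block triangular according to the set of near vehicles, with rank-one diagonal blocks. Hence
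$$r(e^y)=\max_{0\le n\le N}e^{-n/\ell}\Theta_n,\qquad
\Theta_n=\mathbb E\,\theta(\mathrm{Bin}(n,1/2),e^y).$$
Set $y=h\ell/2-c\sqrt{\ell\log\ell}$ with $c>0$ small. For large $\ell$, every term is below $e^{-h}$:

- If $n>h\ell$, then $e^{-n/\ell}<e^{-h}$.
- If $n<h\ell-\ell^{3/4}$, then $\Theta_n\to0$ uniformly, by Chebyshev's inequality.
- In the remaining range, use the standard binomial bound $\mathbb P\{\mathrm{Bin}(n,1/2)\le n/2-x\}\ge c'e^{-Cx^2/n}$ for $0\le x\le n/8$. It gives $\mathbb P\{\mathrm{Bin}(n,1/2)\le y\}\ge\ell^{-1/8}$. Thus $\Theta_n\le1-\ell^{-1/8}/e$, while $e^{-n/\ell}\le e^{-h+\ell^{-1/4}}$.

By continuity, $r(e^y)<e^{-h}$ also holds for some $\varepsilon>0$. That fleet satisfies Assumption IV.2 and has $\Phi-\log p^*\ge c\sqrt{\ell\log\ell}$. ∎

### Proof of Theorem V.3

The function $\Lambda$ is convex, being a limit of normalized log-moment generating functions. Also $\Lambda(0)=0$, and Jensen's inequality bounds $\Lambda(\alpha)$ below by $\alpha$ times the positive stationary mean of $Y$. Thus $\Lambda(\alpha)=\tau$ has a unique solution $\alpha_\tau>0$.

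Let $\psi$ be the single-vehicle Perron vector at $\alpha=\alpha_\tau$, and put $\phi=e^{\alpha\beta}\psi$. The eigenvalue equation becomes
$$(I-e^{-\tau/N}P)\phi=(1-e^{-\alpha\beta})\phi.$$
Since $\phi>0$, the matrix $R_\tau\,\mathrm{diag}(1-e^{-\alpha\beta})$ has spectral radius one. This is the Birman–Schwinger principle. Using $\alpha\beta/(1+\alpha b)\le1-e^{-\alpha\beta}\le\alpha\beta$, we obtain
$$W(\tau)-b\le1/\alpha_\tau\le W(\tau).\tag{8}$$

For $\alpha\le\alpha_h$ we have $h/\alpha\ge h/\alpha_h$. For $\alpha\ge\alpha_h$, convexity gives $\Lambda(\alpha)/\alpha\ge h/\alpha_h$. These two facts bound $\Phi$ below, and the choice $\alpha=\min(1,\alpha_\tau)$ bounds it above:
$$h(W(h)-b)\le\Phi\le(h+\tau)\max\{1,W(\tau)\}.\tag{9}$$
The first assertion follows from (9) with $\tau=h$ and (3) with $t=1/(2+b)$.

From any starting state, the expected number of visits to a given $z\in Z$ in $N$ slots is at most $G$. Bounding the spectral radius by diagonal entries and by row sums gives
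$$b_0e^{-h}G\le W(h)\le\frac{b|Z|G}{1-e^{-h}}.$$
This proves the second assertion. ∎

### Proof of Theorem V.4

If a walk ends at $s$ after $k$ steps, one of its two halves deviates from its mean by at least $|s-kv|/2$. Apply Hoeffding's inequality to that half and the uniform bound on the $k$-step law to the other. This gives
$$f_k(s)\le Ck^{-d/2}e^{-c|s-kv|^2/k}.$$
The torus kernel is the sum of $f_k$ over the representatives of $s$ modulo $L$. Let $\tilde s$ be a representative nearest to $kv$. Summing the last bound over the others yields, for $k\ge1$,
$$f_k(\tilde s)\le P^k(0,s)\le f_k(\tilde s)+CL^{-d}.\tag{10}$$

Suppose $v=0$ and fix $\tau>0$. By (2) and (10), for $z,z'\in Z$,
$$R_\tau(z,z')\sim\sqrt{N/(2\Sigma\tau)}\quad(d=1),\qquad
R_\tau(z,z')\sim\kappa\log N\quad(d=2).$$
The number $W(\tau)$ lies between the extreme row sums of the matrix $[R_\tau(z,z')\beta(z')]_{z,z'\in Z}$. It is therefore asymptotic to $\beta_Z$ times these expressions.

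For $d=2$, use (9) and then let $\tau\downarrow0$. This gives $\Phi\sim h\kappa\beta_Z\log N$.

For $d=1$, (8) and monotonicity give $\Lambda(a/\sqrt N)\to a^2\beta_Z^2/(2\Sigma)$, locally uniformly in $a>0$. Small $a$ cannot minimize $(h+\Lambda(a/\sqrt N))/a$, because $h/a$ is large. Large $a$ cannot either, because $\Lambda(a/\sqrt N)/a$ is nondecreasing and its limit is unbounded. Hence
$$\frac{\Phi}{\sqrt N}\to\min_{a>0}\Big(\frac ha+\frac{a\beta_Z^2}{2\Sigma}\Big)=\beta_Z\sqrt{2h/\Sigma}.$$
In both dimensions $\Phi\to\infty$, so Theorem V.2 proves parts 1 and 2.

For part 3, it suffices to bound $G$. The term $CL^{-d}$ in (10) contributes $O(1)$. For $d\ge3$ the remaining terms are summable.

For $d\le2$, suppose $v_1\ne0$. Group the times $k<N$ by the multiple $jL$ nearest to $k|v_1|$. The group $j=0$ contributes $O(1)$. For $j\ge1$, the times are of order $jL$, and the Gaussian factors sum to $O(\sqrt{jL})$. The total is therefore at most
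$$C+C\sum_{1\le j\le CL^{d-1}}(jL)^{(1-d)/2}=O(1).\qquad∎$$

### Proof of Theorem V.5

Put $g=\kappa\log N$ and fix $\varepsilon\in(0,1/2)$. We must show that $h^*(p)\sim(\log g)/(|Z|g)$.

*Upper bound.* Use the change of measure built from the indicator of $Z$. Then $m(\alpha)$ is the mean of the number $n_Z$ of vehicles in $Z$.

Apply (8) and the preceding proof to this indicator, with $\tau=1$. They give $1/\alpha_1\sim|Z|g$. Since $D\ge0$, we have $m(\alpha_1)\ge1/\alpha_1$, whereas $m(0)=O(1)$. For large $N$ we can therefore choose $\alpha\le\alpha_1$ with $m=(\log g)/(1-\varepsilon)$.

We have $Y\ge n_Z\min_Z\beta$, so $-\log\theta(Y,p)\le C_te^{-tn_Z}$ for every $t>0$. Independence gives $\mathbb E_\nu e^{-tn_Z}\le e^{-(1-e^{-t})m}$. Taking $e^{-t}=\varepsilon$ and using $D\le\alpha_1m$ in (5), we obtain
$$h^*(p)\le\frac{(1+o(1))\log g}{(1-\varepsilon)|Z|g}+\frac{C_t}{g}.\tag{11}$$

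*Lower bound.* The idea is that a crowd of much fewer than $\log g$ vehicles leaves the zone empty too often. Set
$$T=\lceil(\log g)^4\rceil,\qquad a=\frac{2T(1-2\varepsilon)}{|Z|g},\qquad
M=\log\frac{e^{-1/p}}a,\qquad\tau=\frac{\sqrt{\log g}}g.$$
Then $M\sim\log g$ and $aM\to0$.

*Step 1: conditioning.* Condition on all positions at times divisible by $2T$. The paths within blocks are then independent across blocks and vehicles. A vehicle with block endpoints $s,s'$ is in $Z$ at the midpoint with probability
$$\xi(s,s')=\frac{\sum_{z\in Z}P^T(s,z)P^T(z,s')}{P^{2T}(s,s')}.$$
Put $U=\min\{M,-\log(1-\xi)\}$, and write $\xi_i,U_i$ for the values of vehicle $i$.

An empty zone gives delivery probability $e^{-1/p}=ae^M$. The midpoint packet is therefore delivered with conditional probability at least
$$ae^M\prod_i(1-\xi_i)\ge a\Big(M-\sum_iU_i\Big).$$
To check this inequality, note that the right side is nonpositive if some $U_i=M$. Otherwise it follows from $e^x\ge x$.

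The conditional probability of a midpoint loss is thus at most $\exp(-aM+a\sum_iU_i)$. Multiply over blocks and average over the independent vehicles. This gives
$$r(p)^{2T}\le e^{-aM}\rho(H)^N,\qquad H(s,s')=P^{2T}(s,s')e^{aU(s,s')}.\tag{12}$$

*Step 2: the total weight of $U$.* Because $P$ is doubly stochastic,
$$\sum_{s,s'}P^{2T}(s,s')\xi(s,s')=|Z|.$$
By (10), $\max P^T\le C/T$. Hence $\xi(s,s')>\varepsilon$ implies $P^{2T}(s,s')<C/(\varepsilon T^2)$. Let $X$ be a $2T$-step displacement on $\mathbb Z^2$. Using $\mathbf 1_{\{\xi>\varepsilon\}}\le(\xi/\varepsilon)\mathbf 1_{\{\xi>\varepsilon\}}$ and the definition of $\xi$, we get
$$\sum_{s,s'}P^{2T}(s,s')\mathbf 1_{\{\xi>\varepsilon\}}
\le\frac{|Z|}\varepsilon\,\mathbb P\Big\{f_{2T}(X)<\frac C{\varepsilon T^2}\Big\}=O(T^{-1/2}).$$
For the last estimate, apply Chebyshev's inequality on $|X|>T^{3/4}$ and count the $O(T^{3/2})$ remaining lattice points.

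Now $U\le\xi/(1-\varepsilon)+M\mathbf 1_{\{\xi>\varepsilon\}}$ and $MT^{-1/2}\to0$. Also $e^{aU}-1\le ae^{aM}U$. The nonnegative matrix $E=H-P^{2T}$ therefore satisfies
$$\sum_{s,s'}E(s,s')\le(1+o(1))\frac{a|Z|}{1-\varepsilon}.\tag{13}$$

*Step 3: the spectral radius of $H$.* We use Khas'minskii's series argument. Let $\delta=e^{-2T\tau/N}$ and $\Gamma=\sum_{j\ge0}\delta^jP^{2Tj}$. By (2) and (10),
$$\max_{s,s'}\Gamma(s,s')\le C+\frac\kappa{2T}\log\frac1{1-\delta}+\frac C{T\tau}=(1+o(1))\frac g{2T}.$$
Together with (13), this bounds every row sum of $\Gamma E$ by $(1-2\varepsilon)/(1-\varepsilon)+o(1)$, which is below one for large $N$. Hence
$$\sum_{j\ge0}(\delta H)^j=\sum_{n\ge0}(\delta\Gamma E)^n\Gamma$$
converges, and $\rho(H)^N\le e^{2T\tau}$. Substituting in (12) gives
$$h^*(p)\ge\frac{aM}{2T}-\tau=(1-2\varepsilon-o(1))\frac{\log g}{|Z|g}.$$
Combine this with (11) and let $\varepsilon\downarrow0$. ∎

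### Proof of Proposition V.6

Choose $R_0\ge1$ so that $Z$ lies in the ball of radius $R_0$, and put $R=\sqrt N/4$. Let $\varphi(s)$ equal $\pi/2$ for $|s|\le R_0$, equal $0$ for $|s|\ge R$, and be linear in $\log|s|$ in between. On configurations $\omega\in\{0,1\}^{L^2}$, define
$$\Psi(\omega)=\prod_s(\sin\varphi(s))^{\omega_s}(\cos\varphi(s))^{1-\omega_s}.$$
Then $\sum_\omega\Psi(\omega)^2=1$. Moreover, $\Psi$ vanishes unless $Z$ is fully occupied and there are at most $N$ vehicles.

The exclusion generator $\mathcal L$ swaps the contents of neighboring cells at a fixed rate, and it is a symmetric matrix. Direct calculation gives
$$-\langle\Psi,\mathcal L\Psi\rangle=C\sum_{\text{edges }\{s,s'\}}\sin^2(\varphi(s)-\varphi(s'))\le\frac{C}{\log N}.$$
The generator preserves the number of vehicles. For some $n\le N$, its restriction to $n$-vehicle configurations that fill $Z$ must therefore have an eigenvalue of at least $-C/\log N$.

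The row sums of the exponential of this restriction are the probabilities that $Z$ remains full. Thus, for every $k$, some starting configuration keeps $Z$ full throughout $[0,k]$ with probability at least $e^{-Ck/\log N}$. Adding $N-n$ vehicles and using the same swaps cannot decrease this probability. It follows that
$$e^{-C/\log N}\theta(\beta_Z,p)\le r(p)\le\theta(\beta_Z,p).$$
Proposition V.1 gives $\theta(\beta_Z,p^*)\to e^{-h}$, which is the assertion. ∎
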